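# Fold-selection bias in the cross-validation of nearest-mean classification rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Each division of a sample into $k$ folds defines its own cross-validation estimator. The choice of folds is therefore a source of multiple-rule bias even when only one classification rule is on trial. We ask which error estimates can be obtained from a single dataset by this choice alone.

**Results:** We study nearest-mean classifiers without feature selection, using stratified folds. The two classes are Gaussian, with common covariance, bounded signal and effective dimension at least of the order of the sample size $n$. When $k$ and the fold size $q=n/k$ both tend to infinity, the most favorable partition understates the true error by

$$(1+o(1))\min\Big\{(6p^2\log k/k)^{1/3},\ pq\sqrt{2\log k/n}\Big\},$$

where $p$ is the density of the normalized margin at zero. For a fixed number of rules built on independent feature panels, we determine to first order the whole set of attainable error vectors: it is a weighted $\ell^3$ ball intersected with a box. For every fixed $k\ge2$, on isotropic pure noise of dimension much larger than $n$, a greedy choice of folds produces a bias that does not vanish as $n\to\infty$, and we find its limit.

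## 1 INTRODUCTION

Reporting the smallest of several cross-validation errors is a well-documented source of overoptimism (Boulesteix and Strobl, 2009; Varma and Simon, 2006). Yousefi *et al.* (2011) call the effect multiple-rule bias. Their formulation has an unusual feature: the minimum runs over error estimators as well as classification rules. They work with three estimators, and note separately that $k$-fold cross-validation has internal variance because its folds are random.

These two observations suggest a question. Every partition into folds is an estimator, and on pure noise each of them is exactly unbiased. What is the bias when all are admitted? The answer bounds every strategy of redrawing or rearranging the folds. It also shows how much is certified by a cross-validation result whose data, code and folds are public, if the origin of the folds is unknown.

Earlier work mainly concerns one partition or a few random ones. Braga-Neto and Dougherty (2004) and Nachum *et al.* (2026) study the accuracy of a single estimate, and Ritzwoller and Romano (2023) study the randomness left after averaging over splits. Roth (2026) finds empirically that the gain from the best of a fixed number of seeds decays like $n^{-1/2}$. General bounds on the bias of a minimum in terms of summed variances (Viakhirev *et al.*, 2026) are uninformative for exponentially many estimators.

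The closest statistical work is that of Wu (2026). For fixed data and test sets of size three, it gives certificates, computed from the table of all split scores, that no assignment reverses a comparison. The closest mathematical work concerns maximum $k$-cuts (Coja-Oghlan *et al.*, 2006) and friendly bisections (Ferber *et al.*, 2021; Minzer *et al.*, 2023) of random graphs. We know of no earlier determination of the range of cross-validation over partitions in a statistical model.

We find this range, to first order and with its constants, for nearest-mean classifiers on high-dimensional Gaussian data when the number and size of the folds both grow. The problem reduces to bin packing, in which a fold is a bin and the cost of reversing the decision on a point is its squared margin. A separate result treats a fixed number of folds on pure noise.

## 2 SYSTEMS AND METHODS

The sample has $n=kq$ points, with $q$ even, and $n/2$ of each label $y_i=\pm1$. Let $\Pi$ be the set of stratified partitions, those having $k$ folds with $q/2$ points of each class. For rules $\Psi_1,\dots,\Psi_r$, let $\varepsilon^a_{\rm true}$ be the true error of the classifier designed by $\Psi_a$ on the full sample, the classes being equally likely. Let $\varepsilon^{a,\pi}_{\rm est}$ be its cross-validation estimate under $\pi\in\Pi$. Put

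$$\Delta_a(\pi)=\varepsilon^{a,\pi}_{\rm est}-E[\varepsilon^a_{\rm true}],\qquad \mathcal R=\{(\Delta_1(\pi),\dots,\Delta_r(\pi)):\pi\in\Pi\}.$$

Following Yousefi *et al.* (2011), now with $s=|\Pi|$ estimators, Bias and RMS denote the mean and root mean square of $\Delta_a(\pi)$ at a pair $(a,\pi)$ minimizing $\varepsilon^{a,\pi}_{\rm est}$.

### 2.1 Distribution model

The features form $r$ panels, with $r$ fixed. The measurements $x_i^a\sim N(y_i\mu_a,\Sigma_a)$, with $\Sigma_a\ne0$, are independent over points $i$ and panels $a$. Dimensions and parameters may depend on $n$. Set

$$N_a=(n\operatorname{tr}\Sigma_a^2)^{1/2},\qquad \theta_a=\frac{n|\mu_a|^2}{N_a},\qquad \tau_a^2=1+\frac{n^2\mu_a^T\Sigma_a\mu_a}{N_a^2}.$$

We assume that, for a constant $\kappa$,

$$n\|\Sigma_a\|/N_a\le\kappa,\qquad\theta_a\le\kappa. \tag{1}$$

The first condition says that the effective dimension $\operatorname{tr}\Sigma_a^2/\|\Sigma_a\|^2$ is at least $n/\kappa^2$. It holds for equal variances and correlation blocks of bounded size whenever the number of features is at least proportional to $n$. The second keeps the true error away from zero.

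With $\Phi$ and $\phi$ the standard normal distribution function and density, define

$$p_a=\phi(\theta_a/\tau_a)/\tau_a.$$

Since $1\le\tau_a^2\le1+\kappa^2$, these numbers are bounded away from zero. Pure noise has $p_a=(2\pi)^{-1/2}$.

### 2.2 Classification schemes

The rule $\Psi_a$ assigns a point to the class whose sample mean is nearer in panel $a$. The vectors $z_i^a=y_ix_i^a$ are i.i.d. $N(\mu_a,\Sigma_a)$. Let

$$G^a_{ij}=\big(\langle z_i^a,z_j^a\rangle-1_{\{i=j\}}\operatorname{tr}\Sigma_a\big)/N_a .$$

Ties have probability zero. A point $i$ in the held-out fold $F$ is classified correctly exactly when its margin

$$M_i^a=\sum_{j\notin F}G^a_{ij}-y_iC_F^a,\qquad C_F^a=\frac1{n-q}\sum_{l,j\notin F}y_lG^a_{lj}, \tag{2}$$

is positive. Write $M_i^a=h_i^a+d_i^a$, where

$$h_i^a=\sum_{j\ne i}G^a_{ij},\qquad d_i^a=-\sum_{j\in F\setminus\{i\}}G^a_{ij}-y_iC_F^a. \tag{3}$$

Only $d$ depends on the partition. We call a pair $(i,a)$ an *entry*, and say that it is *flipped* if $M_i^a$ and $h_i^a$ have opposite signs. The relevant scales are

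$$T=q\sqrt{2\log k/n},\qquad t=\min\{(\log k/k)^{1/3},\,T\}.$$

### 2.3 Construction of the folds

For large $k$ we use a *packing construction*. It lists the entries to be flipped and packs them into folds so that their squared margins total at most $T^2$ per fold. It then distributes the other points, $k$ at a time, by solving linear assignment problems. Details are in Appendix A.

For fixed $k$ and one panel we use a *greedy construction*, adapted from the greedy algorithm for maximum $k$-cut (see Coja-Oghlan *et al.*, 2006):

1. Order the points at random and put the first $k$ into different folds.
2. Put each later point $j$ into the fold $f$ minimizing $\langle z_j,u_f\rangle/|u_f|$, where $u_f$ is the sum of the $z_i$ already in that fold.
3. Move as few points as possible to make the partition stratified.

## 3 RESULTS AND DISCUSSION

### 3.1 Joint range of the estimates

**Theorem 1.** *In the model of Section 2, assume (1) and let $k\to\infty$ and $q\to\infty$. Define*

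$$\mathcal K=\Big\{\Delta\in\mathbb R^r:\ \sum_{a=1}^r\frac{|\Delta_a|^3}{p_a^2}\le\frac{6\log k}{k},\quad|\Delta_a|\le p_aT\ \text{ for all }a\Big\}.$$

*For each fixed $\eta>0$, with probability $1-O(1/n)$, the Hausdorff distance between $\mathcal R$ and $\mathcal K$ is at most $\eta t$.*

The set $\mathcal K$ lies between two centered cubes with sides of order $t$, so the theorem identifies both the size and the shape of $\mathcal R$. No relation between $k$ and $q$ is required. The proof is in Appendix A.

The constants can be read as follows. The margins of a small subset of a fold can be displaced by a vector of length about $T$, and no more. This gives the box. Flipping all entries of panel $a$ with margins between $0$ and $v_a$ changes the estimate by $p_av_a$ and costs $np_a|v_a|^3/3$ in squared displacement. The $k$ folds supply $kT^2=2n\log k/k$ in total, which gives the ball.

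### 3.2 Bias and comparative performance

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\theta_a$ and $\tau_a$ do not depend on $a$, which is automatic if $r=1$. Write $p=p_a$ and*

$$\beta=\min\{(6p^2\log k/k)^{1/3},\ pT\}.$$

*(a) $\mathrm{Bias}\sim-\beta$ and $\mathrm{RMS}\sim\beta$.*

*(b) With probability $1-O(1/n)$, each of the $r!$ strict rankings of the rules is produced by some partition.*

*(c) If $r\ge2$ and $q^4\log k/n\to\infty$, then*

$$E\max_{\pi}\Big[\frac1{r-1}\sum_{a>1}\varepsilon^{a,\pi}_{\rm est}-\varepsilon^{1,\pi}_{\rm est}\Big]\sim\big(1+(r-1)^{-1/2}\big)^{2/3}\beta .$$

*Proof.* By Lemma A.2 the expected true errors agree up to $o(t)$. The exceptional probability in Theorem 1 is $O(1/n)=o(t^2)$. Part (a) follows because the smallest coordinate attained on $\mathcal K$ is $-\beta$. Part (b) follows because $\mathcal K$ contains a centered cube with side of order $t$. In (c) the box constraints are inactive for large $n$. The maximum over $\mathcal K$ is then $\beta$ times the $\ell^{3/2}$ norm of $(-1,\frac1{r-1},\dots,\frac1{r-1})$. □

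On pure noise, part (a) reads

$$\mathrm{Bias}\sim-\min\Big\{\Big(\frac{3\log k}{\pi k}\Big)^{1/3},\ q\sqrt{\frac{\log k}{\pi n}}\Big\}.$$

In general the two terms of $\beta$ cross at $q^4\log k=9n/(2p^2)$, that is, at folds of roughly $n^{1/4}$ points. For larger folds and given $p$, the leading bias depends on $k$ alone, so a larger sample does not reduce it. In the regime of part (c), for any specified target and fixed accuracy, the packing construction runs in polynomial time.

The number of rules does not appear in (a). Once the folds are free, a fixed number of further, equally good rules adds nothing to the leading bias. Parts (b) and (c) show that evaluating all competitors on the same folds does not protect a comparison, since one partition can help one rule while harming the others.

### 3.3 A fixed number of folds

Theorem 1 should not be used numerically for small $k$. At $k=10$, the cube-root expression for pure noise exceeds $1/2$. The next result, proved in Appendix B, shows that the bias persists for every fixed $k$.

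Let $\lambda_k$ be the expected maximum of $k$ independent standard normal variables, and let $\Lambda_k$ be the sum of the largest $k-1$ of them. Let $U$ be uniform on $[0,1]$ and $Z$ standard normal, with $U,Z,\Lambda_k$ independent.

**Theorem 2.** *Let $r=1$, $\mu_1=0$ and $\Sigma_1=I_D$. Fix $k\ge2$, and let $n\to\infty$ with $D/n\to\infty$. The expected cross-validation error under the greedy construction converges to*

$$\gamma_k=P\Big(\sqrt U\,\Lambda_k+2\lambda_k(1-\sqrt U)+\sqrt{(k-1)(1-U)}\,Z<0\Big)<\tfrac12 .$$

*In particular, $\limsup\mathrm{Bias}\le\gamma_k-\frac12<0$.*

Replacing $\Lambda_k$ by a normal variable with the same mean and variance gives the approximate values $\gamma_5\approx0.21$ and $\gamma_{10}\approx0.245$. The true error here is exactly $0.5$, and no point is ever classified by a rule trained on it.

### 3.4 Concluding remarks

In this model, publishing the folds makes a cross-validation result reproducible but does not make it trustworthy. The folds must also have been fixed independently of the measurements, for example by a seed committed in advance.

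Our results describe the full range of choices, and trying a handful of random seeds should gain far less. They do not cover feature selection or other classification rules. For fixed $k$, Theorem 2 gives the value of one construction and leaves the optimum open. In particular, we do not know whether the best five-fold error on pure noise tends to zero.

## APPENDIX A

We prove Theorem 1. "With high probability" means with probability $1-O(1/n)$. All $o(\cdot)$ terms are deterministic and uniform over the sets and partitions considered. Put $\omega=\sqrt{\log n/n}$. From $n=kq$ and $k,q\to\infty$,

$$kT^2=\frac{2n\log k}{k},\quad \log n=o(q\log k),\quad \omega=o(t),\quad\omega\sqrt q=o(T),\quad T^2=o(qt^2). \tag{A.1}$$

We use two standard inequalities for a standard Gaussian vector $g$ (Boucheron *et al.*, 2013). Each fails with probability at most $2e^{-x}$:

- An $L$-Lipschitz function of $g$ lies within $L\sqrt{2x}$ of its mean. Its variance is at most $L^2$.
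- For symmetric $Q$, $|g^TQg-\operatorname{tr}Q|\le2\|Q\|_F\sqrt x+2\|Q\|x$.

**Lemma A.1.** *Let $A^1,\dots,A^r$ be deterministic symmetric $n\times n$ matrices, each with at most $w$ nonzero rows, and put $\|A\|_F^2=\sum_a\|A^a\|_F^2$. With probability at least $1-4e^{-x}$,*

$$\Big|\sum_{a,i,j}A^a_{ij}\Big(G^a_{ij}-\frac{\theta_a}n\Big)\Big|\le2\|A\|_F\sqrt{\frac xn}\Big(1+\kappa\sqrt{\frac xn}+\kappa\sqrt{\frac{2w}n}\Big).$$

*Proof.* Expand around the means $\mu_a$. The quadratic part is a centered Gaussian form with matrix $\bigoplus_aA^a\otimes\Sigma_a/N_a$. This matrix has Frobenius norm $\|A\|_F/\sqrt n$ and operator norm at most $\kappa\|A\|_F/n$. The linear part is centered Gaussian with variance

$$4\sum_a|A^a\mathbf 1|^2\,\mu_a^T\Sigma_a\mu_a/N_a^2\le4\kappa^2w\|A\|_F^2/n^2 .$$

Apply the two inequalities. □

Nonsymmetric matrices are handled by symmetrizing, which does not increase the Frobenius norm.

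**Lemma A.2.** *We have $E[\varepsilon^a_{\rm true}]=\Phi(-\theta_a/\tau_a)+O(\omega)$. For each constant $C$, with high probability,*

$$\frac1n\#\{i:h_i^a\le x\}=E[\varepsilon^a_{\rm true}]+p_ax+o(t)\quad\text{for all }|x|\le Ct. \tag{A.2}$$

*Proof.* Drop the index $a$. Let $S=\sum_iz_i$ and $\sigma=|\Sigma^{1/2}S|/N$. Then $E\sigma^2=\tau^2$, and $\sigma$ is a $\kappa n^{-1/2}$-Lipschitz function of a standard Gaussian vector. Hence $\sigma=\tau+O(\omega)$ with high probability. Next,

$$h_i=\frac{\langle z_i-S/n,S\rangle}N+\frac1n\sum_{l,j}G_{lj}-G_{ii}.$$

By Lemma A.1 with $x=2\log n$, the last two terms total $\theta+O(\omega)$ for all $i$. The residuals $z_i-S/n$ are independent of $S$. Given $S$, the first terms therefore have the joint law of $\sigma(g_i-\bar g)$, with $g_i$ i.i.d. standard normal. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $h$ is uniformly $\Phi((x-\theta)/\tau)+O(\omega)$, with high probability.

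With $\bar x$ the overall sample mean, the true error is

$$\frac12\sum_\pm\Phi\Big(-\frac{\langle\mu,S\rangle\pm\langle\bar x,S\rangle}{N\sigma}\Big).$$

Here $\langle\mu,S\rangle/N$ is normal with mean $\theta$ and variance at most $\kappa^2/n$. Also $\langle\bar x,S\rangle/N=n^{-1}\sum_{l,j}y_lG_{lj}=O(\omega)$ with high probability, by Lemma A.1. This gives the first assertion. A Taylor expansion and $\omega+t^2=o(t)$ give (A.2). □

**Lemma A.3.** *With high probability, the following hold for every possible fold $F$, every $E\subseteq F$, every $B\subseteq F\times\{1,\dots,r\}$ and every $a$:*

$$\Big[\sum_{(i,a)\in B}\Big(\sum_{j\in E\setminus\{i\}}G^a_{ij}\Big)^2\Big]^{1/2}\le T\Big(\sqrt{\frac{|E|+|B|}q}+o(1)\Big), \tag{A.3}$$

$$\sqrt q\,|C_F^a|=o(T),\qquad\frac q{N_a}\Big[\sum_{i\in F}\langle z_i^a,\mu_a\rangle^2\Big]^{1/2}=o(T), \tag{A.4}$$

$$\sum_{(i,a)\in B}(d_i^a)^2\le T^2\big(1+|B|/q+o(1)\big). \tag{A.5}$$

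*Proof.* For a unit vector $c\in\mathbb R^B$, let $A^a$ be the symmetrization of the matrix $(c_i^a1_{\{j\in E,\,j\ne i\}})_{i,j}$. Then

$$\|A\|_F^2\le\tfrac12\Big(|E|+\sum_a\langle c^a,\mathbf 1_E\rangle^2\Big)\le\tfrac12(|E|+|B|).$$

The mean of $\sum A^a_{ij}G^a_{ij}$ is $O(\sqrt q/k)=o(T)$. Let $c$ range over a $(1/\log k)$-net of the unit sphere. The number of choices of $(F,E,B,c)$ is at most

$$(ek)^q\,2^{(r+1)q}(3\log k)^{rq}=\exp\{(1+o(1))q\log k\}.$$

Apply Lemma A.1 with $w=q$ and with $x$ equal to $\log n$ plus the logarithm of this bound. Since $x\sim q\log k=o(n)$, and passing from the net to the sphere costs a factor $1+o(1)$, we obtain (A.3).

The matrix $(y_l1_{\{l\in F\text{ or }j\in F\}})_{l,j}$ has entries summing to zero and Frobenius norm at most $\sqrt{2qn}$. Apply Lemma A.1 with $w=n$ and the same $x$. Together with $\sum_{l,j}y_lG^a_{lj}=O(n\omega)$, this gives $C_F^a=O(\omega+\sqrt{\log k}/k)$ for all $F$. The first part of (A.4) follows from (A.1).

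The variables $n\langle z_i^a,\mu_a\rangle/N_a$ are independent normals with bounded means and variances. By a chi-square tail bound and a union bound, their squares sum to $O(q\log k)$ on every $F$. The second expression in (A.4) is thus $O(\sqrt{q\log k}/k)=o(T)$.

Finally, (A.5) follows from (3), (A.4), and (A.3) with $E=F$. □

From now on we use the coordinates $v_a=\Delta_a/p_a$, in which $\mathcal K$ becomes

$$\mathcal V=\Big\{v:\ \frac n3\sum_ap_a|v_a|^3\le kT^2,\quad\max_a|v_a|\le T\Big\}.$$

Fix a constant $L\ge2$ such that $\max_a|v_a|\le(L-1)t$ on $\mathcal V$.

**Lemma A.4.** *With high probability, every point of $\mathcal R$ is within $o(t)$ of $\mathcal K$.*

*Proof.* Given $\pi$, put $u_a=\min\{|\Delta_a(\pi)|/p_a,\,Lt\}$. By (A.2) at $x=0$, we can select $n(p_au_a-o(t))$ flipped entries of panel $a$ whose values $h_i^a$ all have the same sign. Let $B$ be the set of selected entries over all panels, so that $|B|=o(n)$.

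By (A.2), the $j$th smallest selected $|h_i^a|$ in panel $a$ is at least $j/(np_a)-o(t)$. A flipped entry has $|d_i^a|\ge|h_i^a|$. Applying (A.5) to single entries gives $u_a\le(1+o(1))T$. Summing (A.5) over the folds gives

$$\frac n3\sum_ap_au_a^3-o(nt^3)\le\sum_B(d_i^a)^2\le T^2\big(k+|B|/q+o(k)\big)=(1+o(1))kT^2 .$$

Since $nt^3\le kT^2$, we have $(1-o(1))u\in\mathcal V$. In particular $u_a<Lt$, so the truncation was inactive. The lemma follows because $\mathcal V$ is invariant under sign changes of the coordinates. □

For the converse, fix an integer $J$ and positive integers $b=o(q)$. A *plan* consists of disjoint nonempty sets $P_1,\dots,P_{k'}$ of at most $b$ points each, where $1\le k'\le k$. Their members are called *anchors*. Each anchor $i$ is given one panel $a(i)$ and a nonzero integer weight of absolute value at most $J$.

Rescale the weights in each $P_f$ to have Euclidean norm one. Let $c$ be the vector with these values at the entries $(i,a(i))$ and zero elsewhere. Thus $|c|^2=k'$.

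**Lemma A.5.** *With high probability, every plan has a partition in $\Pi$ with $P_f\subseteq F_f$ for $f\le k'$ such that, for every set $B$ of entries in these $k'$ folds,*

$$\sum_{(i,a)\in B}(d_i^a-Tc_i^a)^2\le T^2\big(|B|/q+o(k')\big). \tag{A.6}$$

*Proof.* We first show that, with high probability, for every $a$ and every $\alpha\in\mathbb R^n$ with at most $kb=o(n)$ nonzero coordinates,

$$\Big|\Sigma_a^{1/2}\sum_i\alpha_iz_i^a\Big|^2\Big/N_a^2=(1+o(1))|\alpha|^2/n. \tag{A.7}$$

For a fixed unit $\alpha$, the vector $\Sigma_a^{1/2}\sum_i\alpha_iz_i^a/N_a$ has a mean of norm at most $\kappa\sqrt{kb}/n=o(n^{-1/2})$. The norm of its centered part has second moment $1/n$ and Lipschitz constant at most $\kappa/n$. A relative deviation $\xi$ therefore has probability $\exp(-\Omega(\xi^2n))$. The $1/4$-nets of the spheres on all supports have $e^{o(n)}$ points in total. Letting $\xi\to0$ slowly proves (A.7).

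Now fix a plan. In each class, arrange $k(q/2-b)$ non-anchors, in index order, into rows of length $k$. Call these points *helpers*. For a helper $j$ and $f\le k'$, define the score

$$X_{fj}=-\sum_{i\in P_f}c_i^{a(i)}G^{a(i)}_{ij}.$$

Assign each row bijectively to the $k$ folds so as to maximize the total score of the first $k'$ folds. Each fold then holds at most $q/2$ points of each class, so the remaining points can be added to give a partition in $\Pi$.

Condition on the anchors' measurements, and suppose that (A.7) holds for vectors supported on the anchors. The vectors $(X_{fj})_{f\le k'}$ are then i.i.d. Gaussian over $j$, and all eigenvalues of their covariance are $(1+o(1))/n$. Their means depend only on $f$ and do not affect the optimal assignment. Let $V$ be the optimal total of the centered scores over all $q-2b$ rows.

In law, the centered scores are $(1-o(1))n^{-1/2}$ times an i.i.d. standard normal array, plus an independent centered array. By Jensen's inequality, deleting the latter can only lower $EV$. In an i.i.d. row, let the folds take the best remaining helper in turn (the greedy bound for Gaussian assignment; cf. Mordant and Segers, 2021). The expected total is

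$$\lambda_k+\dots+\lambda_{k-k'+1}\ge\frac{k'}k\sum_{j\le k}\lambda_j=(1-o(1))k'\sqrt{2\log k}.$$

Hence $EV\ge(1-o(1))k'T$. Also, $V$ is a maximum of Gaussian variables with variances at most $2qk'/n$, so

$$P(V<EV-\xi k'T)\le2\exp(-\xi^2k'q\log k/2).$$

The number of plans with a given $k'$ is at most $(2erJn/b)^{bk'}=\exp\{k'\,o(q\log k)\}$. Let $\xi\to0$ slowly and take a union bound over plans and $k'$, using $\log n=o(q\log k)$. With high probability, $V\ge(1-o(1))k'T$ for all plans.

By (3), $\langle c,d\rangle$ differs from $V$ by three contributions: the means of the scores, the terms $C_F^a$, and the $2b$ non-helpers in each fold. The first two are $o(T)$ per fold by (A.4). The third is $o(T)$ per fold by (A.3). Thus $\langle c,d\rangle\ge(1-o(1))k'T$.

Finally, enlarge $B$ to contain the support of $c$, which adds $o(k'q)$ entries. By (A.5),

$$\sum_B(d-Tc)^2=\sum_Bd^2-2T\langle c,d\rangle+k'T^2\le T^2\big(k'+|B|/q-2k'+k'+o(k')\big).\qquad\square$$

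**Lemma A.6.** *For each fixed small $\delta>0$, with high probability, every point of $\mathcal K$ is within $C\delta t$ of $\mathcal R$, where $C$ depends only on $r$ and $\kappa$.*

*Proof.* Let $W_a=\{i:|h_i^a|\le Lt\}$. By (A.2), $\sum_a|W_a|\le C_0nt$ for a constant $C_0\ge2$. These sets are independent and, given their sizes, uniformly distributed. For such sizes, two of them share at least $u$ points with probability at most $(eC_0^2nt^2/u)^u$. Take $u=\lceil nt^{3/2}\rceil\ge n^{1/4}$. With high probability, only $o(nt)$ points lie in more than one $W_a$. Call these points *exceptional*.

Fix $v\in\mathcal V$. An *item of type $(a,j)$* is an entry $(i,a)$, with $i$ not exceptional, such that

$$(j-1)\delta t<\operatorname{sgn}(v_a)\,h_i^a\le j\delta t,$$

where $j\ge1$ is an integer with $(j+2)\delta t\le(1-\delta)|v_a|$. Give it weight $-\operatorname{sgn}(v_a)(j+1)$ and size $((j+1)\delta t)^2$. Distinct items belong to distinct points.

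By (A.2), each type has $(1+o(1))np_a\delta t$ items, and panel $a$ has $np_a|v_a|+O(\delta nt)$ in all. It therefore suffices to find a partition whose set of flipped entries differs from the set of items in $O(\delta nt)$ places. We use Lemma A.5 with $J=\lceil L/\delta\rceil$ and $b=\lceil T^2/(\delta t)^2\rceil$, which is $o(q)$ by (A.1). None of the events involved depends on $v$.

*Case 1: $k\ge C_0nt$.* Here $t=T$, since $t<T$ would give $kt^2<kT^2=2nt^3$. Make each non-exceptional point of each $W_a$ the sole anchor of a fold, with panel $a$. Take $c_i^a=-\operatorname{sgn}h_i^a$ for items and $c_i^a=\operatorname{sgn}h_i^a$ otherwise.

By (A.6), all but $o(nt)$ of these entries have $|d-Tc|<\delta t$. Among those that do, the items are flipped, since they have $|h|\le T-2\delta t$, and the others are not. Entries with $|h|>Lt\ge2T$ cannot be flipped, by (A.5). All remaining entries belong to exceptional points.

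*Case 2: $k<C_0nt$.* Here $kT^2=O(nt^3)$, whichever term attains the minimum defining $t$. We claim that, for large $n$ and uniformly in $v$, the items fit into $k$ bins of capacity $T^2$.

It is enough to check this along subsequences on which $t/T\to\rho\in[0,1]$ and the number $j_a$ of types in each panel is constant. Ignore panels with $j_a=0$, and put $w_a=(j_a+2)\delta t\le(1-\delta)|v_a|$. The total size of the items is at most $1+o(1)$ times

$$\frac n3\sum_ap_aw_a^3\le(1-\delta)^3kT^2. \tag{A.8}$$

If $\rho=0$, every item has size $o(T^2)$, and filling the bins one after another proves the claim.

If $\rho>0$, we use the perfect packing theorem (Karmarkar, 1982; Loulou, 1984; see Coffman and Lueker, 1991). It states that if $\nu$ sizes are i.i.d. with a nonincreasing density on $[0,1]$, then the least number of unit bins holding them, divided by $\nu$, converges in probability to the mean size.

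Let $\bar w_a=\lim w_a/T\in(0,1)$. Draw $\lceil(1+\delta)np_aw_a\rceil$ independent uniform variables on $[0,\bar w_a]$. Their squares have a nonincreasing density and mean $\bar w_a^2/3$. With probability tending to one, for each $j\le j_a$, the draws that lie in $((j+1)\delta\rho,(j+2)\delta\rho]$ and exceed $(j+1)\delta t/T$ outnumber the items of type $(a,j)$. The item sizes divided by $T^2$ are then dominated by distinct squared draws. Packing each panel separately and using (A.8), we need at most

$$(1+o(1))(1+\delta)(1-\delta)^3k<k$$

bins. This proves the claim.

Use the bins as the sets $P_f$, each of which has at most $b$ members. Give each empty bin one unused point $i$, any panel $a$ and the weight $\operatorname{sgn}h_i^a$. This is a plan with $k'=k$. Since no bin has load above $T^2$, an item of type $(a,j)$ satisfies

$$T|c_i^a|\ge(j+1)\delta t\ge|h_i^a|+\delta t .$$

Take the partition from Lemma A.5. If $\lceil\delta nt\rceil$ entries had $|d-Tc|\ge\delta t$, then (A.6) would give $\delta^3nt^3\le o(kT^2)=o(nt^3)$, which is false. So all but $O(\delta nt)$ entries have $|d-Tc|<\delta t$. Among these, every item is flipped, and no other entry with $|h|>\delta t$ is flipped. By (A.2), only $O(\delta nt)$ entries have $|h|\le\delta t$. □

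Lemmas A.4 and A.6, with $\delta$ small in terms of $\eta$, prove Theorem 1.

## APPENDIX B

We prove Theorem 2. The $z_i$ are i.i.d. $N(0,I_D)$. After the random ordering, $y$ is a uniformly distributed balanced vector independent of them.

The singular values of an $n\times D$ standard Gaussian matrix, with $n\le D$, lie within $\sqrt n+x$ of $\sqrt D$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $\|G\|\le3$ with probability tending to one. At each step we work on the event that the submatrix of $G$ indexed by the points already placed has norm at most $3$. This event is determined by the past.

On it, the Gram matrix of the placed points is $D(I+o(1))$ in operator norm. Writing $F_f$ for the current contents of fold $f$, we get $|u_f|^2=(1+o(1))D|F_f|$. Given the past, the scores $\zeta_{jf}=\langle z_j,u_f\rangle/|u_f|$ are centered Gaussian with covariance $I_k+o(1)$. The chosen fold $f(j)$ thus takes each value with conditional probability $1/k+o(1)$. By Azuma's inequality, $|F_f|=j/k+o_P(n)$, uniformly in the step $j$.

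*The final adjustment.* The labels are independent of these choices, so only $o_P(n)$ points are moved. Let $R$ be the complement of a fold, and let $y_R$ be $y$ set to zero outside $R$. Since $\|G\|\le3$, the moves change $G\mathbf 1_R$ by $o_P(\sqrt n)$ in norm and $y_R^TG\mathbf 1_R$ by $o_P(n)$. Before the moves, given the $z_i$, the latter has mean zero and variance $O(n)$. By (2), for all but $o_P(n)$ points the final margin differs by $o_P(1)$ from

$$M_i^\circ=\sum_jG_{ij}1_{\{f(j)\ne f(i)\}}.$$

It remains to find the limit law of $M_i^\circ$ for $i=\lceil Un\rceil$, with $U$ uniform and independent of the data. We may restrict to $U\ge\delta$ and then let $\delta\to0$.

*Earlier points.* The terms with $j<i$ sum to $\sum_{f\ne f(i)}\zeta_{if}|u_f|/\sqrt{nD}$. The omitted score is the smallest one, so this sum converges in law, jointly with $U$, to $\sqrt{U/k}\,\Lambda_k$.

*Later points.* For $j>i$, given the past, $G_{ij}$ is centered Gaussian with variance $(1+o(1))/n$. It is jointly Gaussian with the scores, and

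$$\operatorname{Cov}(G_{ij},\zeta_{jf})=\frac{\sqrt{D/n}\;1_{\{f=f(i)\}}}{|u_f|}+\frac{(G\mathbf 1_{F_f})_i}{|u_f|}. \tag{B.1}$$

Both terms are $o(n^{-1/2})$. Regressing $G_{ij}$ on the scores shows that $G_{ij}1_{\{f(j)\ne f(i)\}}$ has conditional variance $(1-1/k+o(1))/n$.

Given the past, $E[\zeta_{j,f(i)}1_{\{f(j)\ne f(i)\}}]=\lambda_k/k+o(1)$. In the same regression, the first term of (B.1) therefore contributes $(\lambda_k+o(1))/\sqrt{knj}$ to the conditional mean. The second contributes $O\big(\sum_f|(G\mathbf 1_{F_f})_i|/\sqrt{nD}\big)$. At every step $\sum_{i<j}|(G\mathbf 1_{F_f})_i|\le3n$, so this second contribution, summed over $j$ and averaged over $i$, is $O(\sqrt{n/D})=o(1)$.

Consequently, up to $o_P(1)$, the conditional means sum to $2\lambda_k(1-\sqrt U)/\sqrt k$ and the conditional variances sum to $(1-1/k)(1-U)$. The conditional fourth moments are $O(n^{-2})$. The martingale central limit theorem, applied conditionally on $U$ and the first $i$ points, gives

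$$\sqrt k\,M_i^\circ\ \Rightarrow\ \sqrt U\,\Lambda_k+2\lambda_k(1-\sqrt U)+\sqrt{(k-1)(1-U)}\,Z .$$

The limit has no atom at zero, so the expected proportion of misclassified points tends to $\gamma_k$.

Finally, $\Lambda_k$ is at least $k-1$ times the mean of the $k$ underlying normal variables, and $\lambda_k>0$. Given $U<1$, the limit is thus bounded below by a normal variable with positive mean. Hence $\gamma_k<1/2$. The true error is exactly $1/2$, which gives the statement about the bias. □
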